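\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\bias}{\mathrm{bias}}

\begin{document}
\begin{frontmatter}

\title{Optimal Rates for the Sparse Representation of Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The masses that the angular measure gives to the faces of the positive orthant tell which groups of variables can be extreme together. Goix, Sabourin and Cl\'emen\c{c}on estimate these $2^d-1$ masses by counting observations in $\epsilon$-thickened rectangles. With effective sample size $k$, they bound the stochastic error by a multiple of $d\sqrt{\log(d/\delta)/(\epsilon k)}$ with probability $1-\delta$. We show that the factor $d/\sqrt\epsilon$ can be replaced with $\log(2+M)$, where $M$ is their bound on the angular densities. We then introduce a multilevel rank-based estimator with the same bias terms, whose stochastic error improves as $\epsilon$ gets small. Under a second order condition with exponent $\rho$ and scale $\kappa$, it attains the rate
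$d\sqrt M\,(\kappa\log(d/\delta)/n)^{\rho/(2+2\rho)}$, as soon as this quantity is below a fixed negative power of $Md$. A matching lower bound shows that the rate is minimax jointly in $n$, $d$, $M$, $\kappa$ and $\delta$. The exponent of $1/n$ given by the earlier bound is $\rho/(2+4\rho)$, and the earlier estimator cannot exceed $\rho/(2+3\rho)$, already in dimension two.
\end{abstract}

\begin{keyword}
Multivariate Extremes \sep Angular Measure \sep Dimensionality Reduction \sep Minimax Rates
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Context: the faces of the angular measure}

When many risks are monitored together, a basic question is which of them can be large at the same time. Multivariate Extreme Value Theory (EVT) answers it through the angular measure $\Phi$. The variables of a group $\alpha\subset\{1,\ldots,d\}$ can be jointly large, the others being of smaller order, when $\Phi$ gives a positive mass $\M(\alpha)$ to the face indexed by $\alpha$. These masses are hard to estimate, because the proper faces receive no data and mass lying near a face looks like mass lying on it.

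\citet{GSC17} thicken each face by a tolerance $\epsilon$ and count the rank-transformed observations that fall in the thickened face above the radial threshold $n/k$. This defines the estimator $\hM_{k,\epsilon}$ behind their DAMEX algorithm. Their main theorem, which builds on \citet{GSC15}, states that with probability $1-\delta$
\begin{equation}\label{eq:old}
\|\hM_{k,\epsilon}-\M\|_\infty\le C\Big(d\sqrt{\frac{\log(d/\delta)}{\epsilon k}}+Md^2\epsilon+\bias(k,\epsilon)\Big).
\end{equation}
Here $M$ bounds the angular densities, and $\bias(k,\epsilon)$ measures the distance between the tail and its limit (see \eqref{eq:bias} and Remark~\ref{rk:bias}).

Later work has gone in two directions; see \citet{CS25} for a survey. The first is finite sample theory. \citet{LSS22} obtain explicit constants in VC inequalities for rare events. \citet{CJLSS23} prove concentration bounds for the empirical angular measure, which are polynomial in $d$ and concern sets bounded away from the faces. \citet{BCEV26} linearize empirical tail dependence functions uniformly over many low dimensional margins. The second direction is the selection of extreme groups, by tests \citep{CSS19}, by hidden regular variation \citep{SWT20}, or by sparse regular variation and information criteria \citep{MW21,BF26}. Minimax rates are known for the stable tail dependence function \citep{DH98} and for the angular measure of linear factor models \citep{ZBMNW23}. For the vector $\M$ itself, we know of no sharper finite sample bound than \eqref{eq:old} in the literature, and of no lower bound.

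\medskip
\noindent\textbf{Main contributions.}
Theorem~\ref{thm:main} improves \eqref{eq:old} in two steps, under the same assumptions and with the same two bias terms up to universal constants. For $\hM_{k,\epsilon}$ itself, and then for a new multilevel estimator, the stochastic term becomes
\[
\log(2+M)\sqrt{\frac{\log(d/\delta)}{k}}
\qquad\text{and}\qquad
\sqrt{\frac{Md^2\epsilon\,\log(d/\delta)}{k}}+\frac{\log(d/\delta)}{k},
\]
the latter up to logarithms of $M$ and $1/\epsilon$. The tolerance has thus moved from the denominator to the numerator. The new estimator telescopes over a dyadic sequence of tolerances and uses a different radial threshold for each increment. This device is borrowed from multilevel Monte Carlo \citep{Hei01,Gil08}.

\subsection{Application to rates of convergence}

Suppose that the tail converges at a polynomial speed with exponent $\rho$ (Assumption~\ref{as:second}). For fixed $d$, the best choice of parameters gives the following rates.
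\begin{center}
\begin{tabular}{|l|c|l|}
\hline
 & rate & lower bound\\
\hline
$\hM_{k,\epsilon}$, from \eqref{eq:old} & $n^{-\rho/(2+4\rho)}$ & \\
$\hM_{k,\epsilon}$, from Theorem~\ref{thm:main} & $n^{-\rho/(2+3\rho)}$ & this estimator, $d=2$ (Prop.~\ref{prop:single})\\
multilevel estimator & $n^{-\rho/(2+2\rho)}$ & all estimators (Theorem~\ref{thm:minimax})\\
\hline
\end{tabular}
\end{center}
The masses of the faces are therefore strictly harder to estimate than the stable tail dependence function, whose optimal rate is $n^{-\rho/(1+2\rho)}$ \citep{DH98}. Theorem~\ref{thm:minimax} also gives the exact dependence on the dimension, including the power of $\log d$. Corollary~\ref{cor:adapt} selects $k$ and $\epsilon$ from the data, which addresses a question raised in the conclusion of \citet{GSC17}.

\medskip
Section~\ref{sec:frame} sets up the problem. Section~\ref{sec:est} defines the estimator and leads to the main result. Section~\ref{sec:minimax} deals with optimality and adaptation. The longer proofs are in the Appendix.

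\section{EVT Framework and Problem Statement}\label{sec:frame}

\subsection{Notations}

We assume $d\ge2$ and write $[d]=\{1,\ldots,d\}$ and $\bar\alpha=[d]\setminus\alpha$. Operations on vectors act on each coordinate, with $r/0=\infty$ and $\max\emptyset=0$. The letter $C$ denotes universal constants, and $C_\rho,c_\rho$ denote positive constants depending on $\rho$ only. For $\delta\in(0,1)$ we put
\[
\lambda=\log(d/\delta)\ \ge\ \log 2.
\]
If $P_n$ is the empirical measure of $n$ independent draws from $P$, Bernstein's inequality \citep[Chapter~2]{BLM13} gives, for any measurable $W$ and $y>0$,
\begin{equation}\label{eq:bern}
\PP\Big(|P_n(W)-P(W)|>\sqrt{2P(W)y/n}+y/n\Big)\le2e^{-y}.
\end{equation}

\subsection{Background on the angular measure}

Let $\mathbf X_1,\ldots,\mathbf X_n$ be independent copies of $\mathbf X=(X^1,\ldots,X^d)$, with margins $F_j$. Put $U^j=1-F_j(X^j)$, let $P$ be the law of $\mathbf U$, and let $P_n$ be the empirical measure of the $\mathbf U_i$. Throughout, $1/\mathbf U$ is regularly varying with exponent measure $\mu$. That is, if $\Lambda$ is the image of $\mu$ under $v\mapsto1/v$, then for all $x\in[0,\infty)^d$
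\[
t^{-1}P\{u:\exists j,\ u_j\le tx_j\}\longrightarrow\Lambda\{u:\exists j,\ u_j\le x_j\}\qquad(t\downarrow0).
\]
Let $S=\{\theta\in[0,1]^d:\max_j\theta_j=1\}$. The angular measure $\Phi$ on $S$ satisfies \citep[Chapter~5]{Res87}
\begin{equation}\label{eq:polar}
\Lambda(W)=\int_S\int_0^\infty\one_W(r/\theta)\,\ud r\,\Phi(\ud\theta),
\qquad \int_S\theta_j\,\Phi(\ud\theta)=1\quad(j\in[d]).
\end{equation}
We call the inner integral the \emph{length of $W$ along $\theta$}. Note that $\min_j r/\theta_j=r$.

\subsection{The statistical problem}

For $\emptyset\ne\alpha\subset[d]$, let $\Omega_\alpha=\{\theta\in S:\theta_j>0\Leftrightarrow j\in\alpha\}$. The target is the vector $\M$ with entries $\M(\alpha)=\Phi(\Omega_\alpha)$, and the loss is the maximum norm. The thickened version of the target is
\[
\M_\epsilon(\alpha)=\mu\{v:\|v\|_\infty\ge1,\ v_j>\epsilon\ (j\in\alpha),\ v_j\le\epsilon\ (j\notin\alpha)\}.
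\]
We shall work with the sets
\[
D_\alpha(t,p,q)=\{u:\textstyle\min_ju_j\le t,\ u_j\le p\ (j\in\alpha),\ u_j>q\ (j\notin\alpha)\},
\]
whose length along $\theta$ is
\begin{equation}\label{eq:length}
\Big(t\wedge\big(p\min_{j\in\alpha}\theta_j\big)-q\max_{j\notin\alpha}\theta_j\Big)_+ .
\end{equation}
By \eqref{eq:polar}, $\Lambda(D_\alpha(a,a/\epsilon,a/\epsilon))=a\,\M_\epsilon(\alpha)$ for every $a>0$.

Let $\Rec_s$ be the class of rectangles
\begin{equation}\label{eq:rect}
R=\{u:u_j\le x_j\ (j\in\alpha),\ u_j>z_j\ (j\in\beta)\},
\end{equation}
where $\alpha,\beta\subset[d]$, $\alpha\ne\emptyset$ and $x,z\in[0,s]^d$. Define
\begin{equation}\label{eq:bias}
\Delta(s)=\sup_{R\in\Rec_s}|P(R)-\Lambda(R)|,\qquad
\bias(k,\epsilon)=\frac nk\,\Delta\Big(\frac{2k}{n\epsilon}\Big).
\end{equation}
With continuous margins, $\Delta(s)\le s$ for all $s$, and regular variation with limit $\Lambda$ is equivalent to $\Delta(s)=o(s)$ as $s\to0$.

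\begin{remark}[{\sc Bias term}]\label{rk:bias}
The quantity $\bias(k,\epsilon)$ is the bias term of Corollary~1 in \citet{GSC17}, from which their main theorem is derived. In the arXiv version, that theorem is printed with the supremum restricted to $\beta=\bar\alpha$. For fixed $d$ this changes the bias by a factor of at most $2^d$, by inclusion--exclusion. However, the inequality as printed fails for $d\ge3$ (see \ref{app:bias}), so we keep all pairs $(\alpha,\beta)$.
\end{remark}

\subsection{Regularity assumptions}

\begin{assumption}\label{as:cont}
Each $F_j$ is continuous.
\end{assumption}

This is assumed from now on. For $i\in\beta$, we identify the set
$\Omega_{\beta,i}=\{\theta\in\Omega_\beta:\theta_i=1,\ \theta_j<1\ (j\ne i)\}$ with the cube $(0,1)^{\beta\setminus\{i\}}$.

\begin{assumption}\label{as:dens}
For $|\beta|\ge2$, the restriction of $\Phi$ to $\Omega_\beta$ is carried by the cubes $\Omega_{\beta,i}$, $i\in\beta$, on each of which it has a Lebesgue density bounded by $M_\beta$. Moreover $\sum_{|\beta|\ge2}M_\beta<M$.
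\end{assumption}

This is the conjunction of Assumptions~2 and~3 of \citet{GSC17}, written in polar coordinates. We put
\[
A=d\wedge16\log(2+M),\qquad L=2\vee Md^2 .
\]
The last assumption is only used in Section~\ref{sec:minimax}.

\begin{assumption}[{\sc Second order}]\label{as:second}
For some $\kappa,\rho>0$ and all $s>0$, $\Delta(s)\le s(\kappa s)^\rho$.
\end{assumption}

\section{A multilevel estimator of the masses: definition and error bounds}\label{sec:est}

\subsection{From one tolerance parameter to several}

Let $\widehat U_i^j=n^{-1}\#\{i':X_{i'}^j\ge X_i^j\}$ and $\widehat S_i(t)=\{j:\widehat U_i^j<t\}$. For real $k>0$, the estimator of \citet{GSC17} can be written
\[
\hM_{k,\epsilon}(\alpha)=\frac1k\,\#\Big\{i:\ \min_j\widehat U_i^j\le\frac kn,\ \ \widehat S_i\Big(\frac k{n\epsilon}\Big)=\alpha\Big\}.
\]
Given an integer $J\ge0$ and numbers $k_0,\ldots,k_J$, put $\epsilon_l=2^l\epsilon$ and define
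\begin{equation}\label{eq:multi}
\tM=\hM_{k_J,\epsilon_J}+\sum_{l=0}^{J-1}\big(\hM_{k_l,\epsilon_l}-\hM_{k_l,2\epsilon_l}\big).
\end{equation}
The population version of \eqref{eq:multi} telescopes to $\M_\epsilon$, whatever the $k_l$.

The gain comes from the freedom to choose the $k_l$. Level $l$ uses the $k_l/\epsilon_l$ largest values of each variable, so a small tolerance requires a small $k_l$ to keep the bias under control. But at a small tolerance, few observations change face when the tolerance is doubled. The increment then has a small variance, and a small $k_l$ suffices.

\subsection{Preliminaries: uniform deviations over overlapping cells}

As in \citet{EHP01} and \citet{CJLSS23}, we handle the ranks by framing random sets between deterministic ones.

\begin{lemma}\label{lem:ranks}
Let $k\ge256\lambda$, $\eta=4\sqrt{\lambda/k}\le1/4$ and $t_\pm=(1\pm\eta)t$. Fix three thresholds $t\ge k/n$. With probability at least $1-3\delta/4$, for each of them and all $i,j$,
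\[
U_i^j\le t_-\ \Rightarrow\ \widehat U_i^j<t,\qquad\qquad
\widehat U_i^j\le t\ \Rightarrow\ U_i^j\le t_+ .
\]
\end{lemma}

\begin{proof}
Let $G_j$ be the empirical distribution function of $U_1^j,\ldots,U_n^j$. Almost surely $\widehat U_i^j=G_j(U_i^j)$. Apply \eqref{eq:bern} with $y=5\lambda$ to the $6d$ sets $\{u_j\le t_\pm\}$. Outside an event of probability at most $12d(\delta/d)^5\le3\delta/4$, each deviation is at most $t(\sqrt{12.5\lambda/k}+5\lambda/k)<\eta t$. Then $G_j(t_-)<t$, and $G_j(t_+)>t$ if $t_+<1$. Both implications follow, the second one being trivial when $t_+\ge1$.
\end{proof}

The outer framing sets of the different faces overlap, and one observation may lie in exponentially many of them. A union bound or a VC bound would cost a power of $d$. The next lemma avoids this cost as soon as the overlap is small in each single coordinate.

\begin{lemma}\label{lem:cells}
Let $E$ and $B_j^0,B_j^1$, $j\in[d]$, be measurable sets, and put
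\[
W_\alpha=E\cap\bigcap_{j\in\alpha}B_j^1\cap\bigcap_{j\notin\alpha}B_j^0,\qquad\alpha\subset[d].
\]
Suppose that $1/n\le w\le\tau$ and that, for all $j$ and $\alpha$,
\[
P(E)\le d\tau,\qquad P(W_\alpha)\le\tau,\qquad P(E\cap B_j^0\cap B_j^1)\le w.
\]
Then, with probability at least $1-\delta$,
\[
\max_\alpha|P_n(W_\alpha)-P(W_\alpha)|\le C\Big(\sqrt{\frac{\tau\lambda}n}+\frac\lambda n+w\Big).
\]
\end{lemma}

The proof, given in \ref{app:cells}, reveals the coordinates of $\alpha$ one at a time and stops when the remaining probability is of order $w$. A similar pruning of a tree of prefixes is used by \citet{KM93} to locate large Fourier coefficients.

\subsection{Bounding the error at one level uniformly over $\alpha$}

The mass lying close to a face of lower dimension is measured by
\[
\omega(t)=\Phi\{\theta:\ 0<\theta_j<t\text{ for some }j\},\qquad 0<t\le1 .
\]
The following result, proved in \ref{app:level}, needs no assumption on $\Phi$.

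\begin{proposition}\label{prop:level}
Let $k\ge256\lambda$ and $Z_{k,\epsilon}=\hM_{k,\epsilon}-\M_\epsilon$. Each of the following holds with probability at least $1-\delta$.

\noindent(a) If $0<\epsilon\le1/2$,
\[
\|Z_{k,\epsilon}\|_\infty\le C\Big(\big(1+\|\M\|_\infty+\omega(2\epsilon)\big)\sqrt{\frac\lambda k}+\bias(k,\epsilon)\Big).
\]
(b) If $0<\epsilon\le1/4$,
\[
\|Z_{k,\epsilon}-Z_{k,2\epsilon}\|_\infty\le C\Big(\big(\sqrt{\omega(4\epsilon)}+\omega(4\epsilon)\big)\sqrt{\frac\lambda k}+\frac\lambda k+\bias(k,\epsilon)\Big).
\]
\end{proposition}

\subsection{Bounding the thickening bias and the masses}

The bound $Md^2\epsilon$ below is Proposition~2 of \citet{GSC17}. We include its short proof along with the other estimates that we need.

\begin{proposition}\label{prop:thick}
For $0<\epsilon<1$, $\|\M_\epsilon-\M\|_\infty\le\omega(\epsilon)$. Under Assumption~\ref{as:dens}, $\omega(t)\le Md^2t$ for $t\le1$, and $\|\M\|_\infty\le A$.
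\end{proposition}

\begin{proof}
By \eqref{eq:length}, the length of $D_\alpha(1,1/\epsilon,1/\epsilon)$ along $\theta$ lies in $[0,1]$, and it equals $\one_{\Omega_\alpha}(\theta)$ if $\theta$ has no coordinate in $(0,\epsilon)$. This gives the first claim. For distinct $i,j\in\beta$ we have $\Phi(\Omega_{\beta,i}\cap\{\theta_j<t\})\le M_\beta t$. Summing over $i$, $j$ and $\beta$ gives the second.

Let $m=|\alpha|$. By \eqref{eq:polar}, $\int\sum_{j\in\alpha}\theta_j\,\ud\Phi=m$. Hence $\M(\alpha)\le m\le d$, and the part of $\Omega_\alpha$ where $\sum_j\theta_j\ge m/4$ has mass at most $4$. By Hoeffding's inequality, the remaining part has volume at most $e^{-(m-1)/8}$ in each of the $m$ cubes. If $m\ge16\log(2+M)$, we get
\[
\M(\alpha)\le4+Mme^{-(m-1)/8}\le4+me^{1/8-m/16}\le11<16\log(2+M).\qedhere
\]
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:cont} and~\ref{as:dens} hold, and let $k\ge512\lambda$, where $\lambda=\log(d/\delta)$. There is a universal constant $C\ge1$ such that each of the following holds with probability at least $1-\delta$.

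\noindent(i) For $0<\epsilon\le1/2$,
\[
\|\hM_{k,\epsilon}-\M\|_\infty\le C\Big(A\sqrt{\frac\lambda k}+Md^2\epsilon+\bias(k,\epsilon)\Big).
\]
(ii) For $0<\epsilon\le1/L$, $J=\lfloor\log_2(1/(L\epsilon))\rfloor$ and $k_l=2^lk$,
\[
\|\tM-\M\|_\infty\le C\Big((A+J)^{3/2}\sqrt{\frac{L\epsilon\lambda}k}+\frac\lambda k+L\epsilon+\bias(k,\epsilon)\Big).
\]
(iii) For the same $\epsilon$ and $J$, and $k_l=2^l(l+1)^4k$,
\[
\|\tM-\M\|_\infty\le C\Big(1+\frac A{J+1}\Big)\Big(\frac\lambda k+L\epsilon\Big)+C\sum_{l=0}^J2^{-l}\,\bias\big((l+1)^4k,\epsilon\big).
\]
\end{theorem}

Part (i) replaces the factor $d/\sqrt\epsilon$ of \eqref{eq:old} with $A\le16\log(2+M)$. The condition on $k$ costs nothing: when it fails, the right side of \eqref{eq:old} is at least of the trivial order $d$. In part (ii), the estimator uses only the $k/\epsilon$ largest values of each variable, as $\hM_{k,\epsilon}$ does. Part (iii) removes the factor $J^{3/2}$, and under Assumption~\ref{as:second} it inflates the bound on the bias by a constant only. To make the stochastic term as small as $\epsilon$ in fixed dimension, \eqref{eq:old} needs $k$ of order $\epsilon^{-3}$, part (i) needs $\epsilon^{-2}$, and part (iii) needs $\epsilon^{-1}$.

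\begin{proof}
Part (i) follows from Propositions~\ref{prop:level}(a) and~\ref{prop:thick}, since $A\ge1$ and $\lambda\le k$. For the other parts, write
\[
\tM-\M=(\M_\epsilon-\M)+Z_{k_J,\epsilon_J}+\sum_{l<J}(Z_{k_l,\epsilon_l}-Z_{k_l,2\epsilon_l}).
\]
We apply Proposition~\ref{prop:level} at level $l$ with $2^{-l-1}\delta$ in place of $\delta$. This turns $\lambda$ into $\lambda_l\le2(l+1)\lambda$, and $k_l\ge2^lk\ge256\lambda_l$ as required. We have $1/2<L\epsilon_J\le1$. Therefore $\epsilon_J\le1/2$, $\omega(2\epsilon_J)\le2$, and $\omega(4\epsilon_l)\le4L\epsilon_l\le2$ for $l<J$. With probability at least $1-\delta$, the error is thus at most a universal multiple of
\[
L\epsilon+A\sqrt{\frac{L\epsilon_J\lambda_J}{k_J}}+\sum_{l<J}\Big(\sqrt{\frac{L\epsilon_l\lambda_l}{k_l}}+\frac{\lambda_l}{k_l}\Big)+\sum_{l\le J}\bias(k_l,\epsilon_l).
\]
In both cases $\sum_l\lambda_l/k_l\le C\lambda/k$ and $\bias(k_l,\epsilon_l)=2^{-l}\bias(2^{-l}k_l,\epsilon)$. The square root at level $l$ is at most $\sqrt{2L\epsilon\lambda/k}$ multiplied by $(l+1)^{1/2}$ in case (ii), and by $(l+1)^{-3/2}$ in case (iii). Summing over $l$ gives (ii). It also gives (iii), because $\sqrt{L\epsilon\lambda/k}\le\lambda/k+L\epsilon$.
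\end{proof}

\begin{remark}[{\sc Support recovery}]
If $t$ is any of the three bounds, then on the corresponding event, the faces whose estimated mass exceeds $t$ include every face with $\M(\alpha)>2t$ and no face with $\M(\alpha)=0$.
\end{remark}

\section{Application to Minimax Estimation}\label{sec:minimax}

\subsection{The optimal rate}

In this section $M\ge1$, $\kappa\ge4$, $\rho>0$ and $0<\delta\le1/4$. Let $\mathcal P$ be the class of laws on $\mathbb R^d$ that satisfy Assumptions~\ref{as:cont}--\ref{as:second} with these constants. The minimax error $\mathfrak R_n(\delta)$ is the infimum of the numbers $t$ for which some estimator $\M^*$ satisfies $\PP(\|\M^*-\M\|_\infty>t)\le\delta$ under every law in $\mathcal P$. Put
\[
\psi_n(\delta)=d\sqrt M\,\Big(\frac{\kappa\log(d/\delta)}n\Big)^{\rho/(2+2\rho)} .
\]

\begin{theorem}\label{thm:minimax}
Let $0<\zeta\le1$. If $\psi_n(\delta)\le(Md)^{-\zeta}$, then
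\[
c_\rho\sqrt\zeta\;\psi_n(\delta)\ \le\ \mathfrak R_n(\delta)\ \le\ C_\rho\,\zeta^{-1}\,\psi_n(\delta).
\]
If only $\psi_n(\delta)\le1$, then $c_\rho\psi_n(\delta)/\sqrt{\log d}\le\mathfrak R_n(\delta)\le C_\rho A\,\psi_n(\delta)$.
The upper bounds are attained by the rank-based estimator of Theorem~\ref{thm:main}(iii). The lower bounds hold even if the margins are known.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Here $L=Md^2$. For an integer $J\ge0$, let $\tM_J$ be the estimator of Theorem~\ref{thm:main}(iii) with $\epsilon=2^{-J}/L$ and $k=2^{J+9}\lambda$. Assumption~\ref{as:second} gives
\[
\bias\big((l+1)^4k,\epsilon\big)\le(l+1)^{4\rho}\,\frac2\epsilon\Big(\frac{2\kappa k}{n\epsilon}\Big)^\rho
=2^{1+10\rho}(l+1)^{4\rho}\,2^{-J}\big(2^J\psi_n(\delta)\big)^{2+2\rho}.
\]
Put $\sigma_J=2C(1+A/(J+1))2^{-J}$, with the constant $C$ of Theorem~\ref{thm:main}. Then, for some $C_\rho\ge1$ and with probability at least $1-\delta$,
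\begin{equation}\label{eq:family}
\|\tM_J-\M\|_\infty\le\sigma_J+C_\rho2^{-J}\big(2^J\psi_n(\delta)\big)^{2+2\rho}.
\end{equation}
For $J=\lfloor\log_2(1/\psi_n(\delta))\rfloor$, the right side is at most $C_\rho(1+A/(J+1))\psi_n(\delta)$. If $\psi_n(\delta)\le(Md)^{-\zeta}$, then $J+1\ge\zeta\log_2(Md)$. Since $A\le32\log(Md)$, this gives $A/(J+1)\le32/\zeta$.
\end{proof}

The lower bounds are proved in \ref{app:lower}. As in \citet{HW84} and \citet{DH98}, the competing laws differ only far in the tail. At moderate levels, many faces appear to carry a thin layer of mass near their boundary, and at most one of these layers survives in the limit. Having to find that layer produces the factor $\log d$. The faces are indexed by the rows of a Hadamard matrix, so that the spurious layers do not add up in $\Delta$.

The next result, proved in \ref{app:single}, shows that one level is not enough. Its rate is attained in Theorem~\ref{thm:main}(i) with $\epsilon$ of order $e_n$ and $k$ of order $e_n^{-2}$.

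\begin{proposition}\label{prop:single}
Let $d=2$ and $e_n=n^{-\rho/(2+3\rho)}$. For any deterministic sequences of integers $k\to\infty$ and tolerances $\epsilon\to0$ with $k/(n\epsilon)\to0$,
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \PP\big(\|\hM_{k,\epsilon}-\M\|_\infty\ge e_n/48\big)\ge1/2 .
\]
\end{proposition}

\subsection{Algorithm: choosing $k$ and $\epsilon$ from the data}

The estimators $\tM_J$ depend neither on $\kappa$ nor on $\rho$. We select among them by the method of \citet{Lep90}, which was applied to the tail index by \citet{CK15} and \citet{BT15}.

\begin{algorithm}\label{algo}
{\bf Input:} the sample, $M$ and $\delta$.
\begin{enumerate}
\item Put $\delta'=\delta/(1+\log_2n)$. Compute $\tM_J$ for $0\le J\le\log_2n$, with $\delta'$ in place of $\delta$.
\item Let $\widehat J$ be the largest such $J$ with $\|\tM_J-\tM_I\|_\infty\le4\sigma_I$ for all $I\le J$.
\end{enumerate}
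{\bf Output:} $\tM_{\widehat J}$.
\end{algorithm}

\begin{corollary}\label{cor:adapt}
Let $0<\zeta\le1$ and suppose that $\psi_n(\delta')\le c_\rho(Md)^{-\zeta}$. Under every law in $\mathcal P$, with probability at least $1-\delta$,
\[
\|\tM_{\widehat J}-\M\|_\infty\le C_\rho\,\zeta^{-1}\psi_n(\delta').
\]
\end{corollary}

\begin{proof}
Take $c_\rho=C_\rho^{-1/(2+2\rho)}$, with $C_\rho$ as in \eqref{eq:family}, and $J^*=\lfloor\log_2(c_\rho/\psi_n(\delta'))\rfloor$. Then $0\le J^*\le\log_2n$, because $\psi_n(\delta')\ge n^{-1/2}$. By \eqref{eq:family}, with probability at least $1-\delta$ we have $\|\tM_J-\M\|_\infty\le2\sigma_J$ for all $J\le J^*$. As $\sigma_J$ decreases, $\widehat J\ge J^*$ on this event, so the error is at most $6\sigma_{J^*}$. Finally $A/(J^*+1)\le32/\zeta$ as before.
\end{proof}

Adaptation to $\kappa$ and $\rho$ thus adds a term of order $\log\log n$ to $\log(d/\delta)$. It costs only a constant factor when $d\ge\log n$.

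\section{Conclusion}

Under the assumptions of \citet{GSC17}, their estimator pays neither a power of $d$ nor a power of $1/\epsilon$ in its stochastic error. Combining several tolerances reduces that error further and, under a second order condition, reaches the minimax rate in $n$, $d$, $M$, $\kappa$ and $\delta$. Some points remain open. When $\psi_n(\delta)$ is not polynomially small in $Md$, our bounds match only up to logarithms of $M$ and $d$. We have not shown that the $\log\log n$ term of Corollary~\ref{cor:adapt} is necessary, and Algorithm~\ref{algo} needs the bound $M$. The numerical constants have not been optimized and would have to be calibrated for use on data.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

For a word $\sigma\in\{0,1\}^h$ with $0\le h\le d$, let $W_\sigma=E\cap\bigcap_{j\le h}B_j^{\sigma_j}$ and $p_\sigma=P(W_\sigma)$. The sets $W_\alpha$ correspond to the words of length $d$. The overlap condition gives $p_{\sigma0}+p_{\sigma1}\le p_\sigma+w$, and each of $p_{\sigma0},p_{\sigma1}$ is at most $p_\sigma$. Hence
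\[
(p_{\sigma0}-w)_++(p_{\sigma1}-w)_+\le(p_\sigma-w)_+ .
\]
By induction, $\sum_{|\sigma|=h}(p_\sigma-w)_+\le d\tau$ for every $h$.

Call $\sigma$ \emph{heavy} if $p_\sigma>2w$, and \emph{light} otherwise. There are at most $d\tau/w$ heavy words of each length, and their probabilities sum to at most $2d\tau$. Call a light word \emph{minimal} if all its proper prefixes are heavy. Either the empty word is the only minimal light word, or each of them extends a heavy word by one letter. So there are at most $2d^2\tau/w$ of them.

Apply \eqref{eq:bern} to each heavy word of length $d$ with $y_\sigma=\log(8d\tau/(\delta p_\sigma))$, and to each minimal light word with $y=\log(8d^2\tau/(\delta w))$. Each of the two families has total failure probability at most $\delta/2$. Since $w\ge1/n$,
\[
y_\sigma\le y\le5\lambda+\log(n\tau)\le5\lambda+\sqrt{n\tau},
\qquad\text{so that}\qquad
\frac yn\le C\Big(\frac\lambda n+\sqrt{\frac{\tau\lambda}n}\Big).
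\]
For a heavy word of length $d$, we have $p_\sigma\le\tau$ and thus
$p_\sigma y_\sigma=p_\sigma\log(8d/\delta)+p_\sigma\log(\tau/p_\sigma)\le C\tau\lambda$. This gives the claimed bound. A light word $\sigma$ of length $d$ has $p_\sigma\le2w$ and has a minimal light prefix $\sigma'$. Therefore
\[
P_n(W_\sigma)\le P_n(W_{\sigma'})\le2w+\sqrt{4wy/n}+y/n\le3w+2y/n,
\]
and the bound holds in this case too. \qed

\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}

Put $a=k/n$, $b=a/\epsilon$, $c=b/2$ and $\Delta=\Delta(2b)=a\,\bias(k,\epsilon)$. We work on the event of Lemma~\ref{lem:ranks} for the thresholds $a,b,c$. In each part, Lemma~\ref{lem:cells} is applied at most four times, to deterministic sets, with $\delta/16$ in place of $\delta$. The total failure probability is then at most $\delta$. Note that $\log(16d/\delta)\le5\lambda$.

\medskip\noindent\textbf{Step 1: four elementary bounds.}
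Let $R\in\Rec_{2b}$ and $t\le2b$. The set $R\cap\{\min_ju_j>t\}$ is again in $\Rec_{2b}$, so
\begin{equation}\label{eq:twoDelta}
\big|(P-\Lambda)\big(R\cap\{\textstyle\min_ju_j\le t\}\big)\big|\le2\Delta .
\end{equation}
This applies to $D_\alpha(t,p,q)$ for $\alpha\neq\emptyset$ and $t,p,q\le2b$.

Next, multiply each of the three parameters of $D_\alpha(a,p,q)$ by a factor in $[1-\eta,1+\eta]$. We claim that
\begin{equation}\label{eq:perturb}
\text{the length along any $\theta$ changes by at most $3\eta a$.}
\end{equation}
By \eqref{eq:length}, the length is $(y-z)_+$ with $0\le y\le a$, and $y,z$ are both multiplied by factors in $[1-\eta,1+\eta]$. If $z>2a$, both lengths vanish, since $\eta\le1/4$. Otherwise they differ by at most $\eta(y+z)\le3\eta a$.

For $a_+\le p\le q\le2b$, consider the slab $K_j(p,q)=\{\min_iu_i\le a_+,\ p<u_j\le q\}$. Its length along $\theta$ vanishes unless $0<\theta_j<a_+/p$, and it is at most $a_+\wedge(q-p)\theta_j$. With \eqref{eq:twoDelta}, this gives
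\begin{equation}\label{eq:slab}
P(K_j(p,q))\le a_+\big(1\wedge(q/p-1)\big)\,\omega(a_+/p)+2\Delta .
\end{equation}
If $2a\le t\le b$, then $a_+/t_-\le2a/t\le1$, and \eqref{eq:slab} yields
\begin{equation}\label{eq:thin}
P(K_j(t_-,t_+))\le4\eta a\,\omega(2a/t)+2\Delta .
\end{equation}
The inequality $a_+\le t_-$ also shows that the framing sets defined below are empty for $\alpha=\emptyset$.

Finally, for $0\le\bar\omega\le v$, put
\begin{equation}\label{eq:wtau}
w=4\eta a\bar\omega+2\Delta+1/n,\qquad\tau=2av+4\Delta+1/n .
\end{equation}
Then $1/n\le w\le\tau$. Using $\sqrt{(\Delta/a)(\lambda/k)}\le\Delta/a+\lambda/k$, we get
\begin{equation}\label{eq:common}
\frac1a\Big(\sqrt{\frac{\tau\lambda}n}+\frac\lambda n+w\Big)\le C\Big((\sqrt v+\bar\omega)\sqrt{\frac\lambda k}+\frac\lambda k+\frac\Delta a\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: proof of (a).}
Let $\bar\omega=\omega(2\epsilon)$, $v=1+\|\M\|_\infty+\bar\omega$ and $W_\alpha^\pm=D_\alpha(a_\pm,b_\pm,b_\mp)$. By Lemma~\ref{lem:ranks},
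\[
P_n(W_\alpha^-)\le a\,\hM_{k,\epsilon}(\alpha)\le P_n(W_\alpha^+).
\]
If $\theta$ has no coordinate in $(0,2\epsilon)$, its positive coordinates satisfy $b_-\theta_j\ge2a_-\ge a_+$. The lengths of $W_\alpha^\pm$ and $D_\alpha(a,b,b)$ along $\theta$ are then $a_\pm\one_{\Omega_\alpha}(\theta)$ and $a\one_{\Omega_\alpha}(\theta)$. For the other $\theta$ we use \eqref{eq:perturb}. With \eqref{eq:twoDelta}, we obtain
\begin{equation}\label{eq:meanA}
|P(W_\alpha^\pm)-a\M_\epsilon(\alpha)|\le\eta a\M(\alpha)+3\eta a\bar\omega+2\Delta ,
\end{equation}
and also $P(W_\alpha^\pm)\le a_+(\M(\alpha)+\bar\omega)+2\Delta\le\tau$.

Each of the two families $(W_\alpha^\pm)_\alpha$ has the form required by Lemma~\ref{lem:cells}, with
\[
E=\{\textstyle\min_ju_j\le a_\pm\},\qquad B_j^1=\{u_j\le b_\pm\},\qquad B_j^0=\{u_j>b_\mp\}.
\]
We have $P(E)\le da_+\le d\tau$. The overlap $E\cap B_j^0\cap B_j^1$ is empty for the inner family. For the outer family it is $K_j(b_-,b_+)$, whose probability is at most $w$ by \eqref{eq:thin}. Lemma~\ref{lem:cells}, \eqref{eq:common} and \eqref{eq:meanA} give (a), since $\sqrt v\le v$ and $\lambda\le k$.

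\medskip\noindent\textbf{Step 3: proof of (b).}
Now $c\ge2a$, and we take $v=\bar\omega=\omega(4\epsilon)$ in \eqref{eq:wtau}. For $t\in\{b,c\}$, let
\[
N_\alpha(t)=\#\{i:\ \textstyle\min_j\widehat U_i^j\le a,\ \widehat S_i(t)=\alpha,\ \widehat S_i(b)\ne\widehat S_i(c)\}.
\]
Define $T=\{\exists j:c<u_j\le b\}$ and $T_\pm=\{\exists j:c_\mp<u_j\le b_\pm\}$, and then
\[
W_\alpha(t)=D_\alpha(a,t,t)\cap T,\qquad W_\alpha^\pm(t)=D_\alpha(a_\pm,t_\pm,t_\mp)\cap T_\pm .
\]
Points that are assigned to the same face at both thresholds cancel in the increment. Hence
\begin{equation}\label{eq:cancel}
\begin{aligned}
k\,(\hM_{k,\epsilon}-\hM_{k,2\epsilon})(\alpha)&=N_\alpha(b)-N_\alpha(c),\\
a\,(\M_\epsilon-\M_{2\epsilon})(\alpha)&=\Lambda(W_\alpha(b))-\Lambda(W_\alpha(c)).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:ranks}, $P_n(W_\alpha^-(t))\le N_\alpha(t)/n\le P_n(W_\alpha^+(t))$.

Since $c_+\le b_-$, checking one coordinate at a time gives
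\begin{align*}
W_\alpha(t)&=D_\alpha(a,t,t)\setminus D_\alpha(a,c,b),\\
W_\alpha^+(t)&=D_\alpha(a_+,t_+,t_-)\setminus D_\alpha(a_+,c_-,b_+),\\
W_\alpha^-(b)&=D_\alpha(a_-,b_-,b_+)\setminus D_\alpha(a_-,c_+,b_+),\\
W_\alpha^-(c)&=D_\alpha(a_-,c_-,c_+)\setminus D_\alpha(a_-,c_-,b_-).
\end{align*}
In each line, the set removed is contained in the first one. All these differences lie in $\bigcup_jK_j(c_-,b_+)$, and $a_+/c_-\le4\epsilon$. Their lengths along $\theta$ are therefore at most $a_+$, and vanish unless $\theta$ has a coordinate in $(0,4\epsilon)$. Applying \eqref{eq:twoDelta} and \eqref{eq:perturb} to both terms of each difference, we get
\begin{equation}\label{eq:meanB}
|P(W_\alpha^\pm(t))-\Lambda(W_\alpha(t))|\le6\eta a\bar\omega+4\Delta,
\qquad P(W_\alpha^\pm(t))\le a_+\bar\omega+4\Delta\le\tau .
\end{equation}

We apply Lemma~\ref{lem:cells} to the four families $(W_\alpha^\pm(t))_\alpha$, with
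\[
E=\{\textstyle\min_ju_j\le a_\pm\}\cap T_\pm,\qquad B_j^1=\{u_j\le t_\pm\},\qquad B_j^0=\{u_j>t_\mp\}.
\]
By \eqref{eq:slab}, $P(E)\le\sum_jP(K_j(c_-,b_+))\le d\tau$. The overlaps are contained in $K_j(t_-,t_+)$, so their probability is at most $w$ by \eqref{eq:thin}. Together with \eqref{eq:meanB}, the lemma shows that $|N_\alpha(t)/k-\Lambda(W_\alpha(t))/a|$ is at most a multiple of the right side of \eqref{eq:common}, for all $\alpha$ and both values of $t$. By \eqref{eq:cancel}, this proves (b). \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:minimax}}\label{app:lower}

\noindent\textbf{Step 1: building laws with a given tail.}
Let $\mathbf Y\in(0,\infty]^d$ satisfy $\PP(Y^j\le s)=s$ for all $j$ and all $s\le1/4$. Replace each coordinate larger than $1/4$ with an independent uniform variable on $(1/4,1)$. The resulting vector $\mathbf U$ has uniform margins, and $\PP(\mathbf U\in R)=\PP(\mathbf Y\in R)$ for $R\in\Rec_{1/4}$. We put $\mathbf X=-\mathbf U$. Since $\Delta(s)\le s$ and $\kappa\ge4$, Assumption~\ref{as:second} only needs to be checked for $s\le1/4$.

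We always take $\mathbf Y=r/\vartheta$, with $r$ uniform on $(0,1/4)$ and a \emph{mark} $\vartheta\in[0,1]^d$. For example, let $\Psi$ be a measure on $S$ of mass at most $4$ with $\int\theta_j\,\ud\Psi=1$ for all $j$. Draw $\vartheta$ independently of $r$ from $\Psi/4$, completed by an atom at $0$. By \eqref{eq:polar}, the resulting law $P^\Psi$ of $\mathbf U$ has angular measure $\Psi$ and satisfies $\Delta(1/4)=0$.

For $|\beta|\ge2$, let $\nu_\beta$ have density $2/(|\beta|+1)\le2/3$ on each cube $\Omega_{\beta,i}$. Let $\nu_{\{j\}}$ be the unit mass at the $j$-th basis vector, and $\nu_\emptyset=0$. Then $\nu_\beta(S)<2$ and $\int\theta_j\,\ud\nu_\beta=\one\{j\in\beta\}$.

\medskip\noindent\textbf{Step 2: the hypotheses.}
Write $\psi=\psi_n(\delta)\le1$. Let $N$ be the largest power of two not exceeding $d$, and put
\[
H=(N-1)\wedge\lfloor1/\psi\rfloor,\qquad y=\log(H/\delta)\in[\log4,\lambda],
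\]
\[
\gamma=c_\rho\,d\sqrt M\Big(\frac{\kappa y}n\Big)^{\rho/(2+2\rho)},\qquad
\epsilon=\frac{512\,\gamma}{Md^2},\qquad a=\frac y{10\rho n\gamma}.
\]
We take $c_\rho\le1/512$. Then $\gamma\le c_\rho\psi$, so $H\gamma\le1/512$ and $d\epsilon\le1/2$. Moreover $(\gamma\epsilon)^{1+\rho}=(512c_\rho^2)^{1+\rho}(\kappa y/n)^\rho$. For $c_\rho$ small enough, it follows that
\begin{equation}\label{eq:calib}
4\gamma\epsilon(\epsilon/a)^\rho=4(10\rho n/y)^\rho(\gamma\epsilon)^{1+\rho}\le\kappa^\rho .
\end{equation}

Take the Sylvester--Hadamard matrix of order $N$: its entries are $\pm1$, its rows are orthogonal, and its first row consists of ones. For $h\le H$, let $\alpha_h\subset[N]$ be the set of positions of the ones in row $h$. These sets are distinct, and $m_h=|\alpha_h|$ satisfies $m_h\ge2$ and $m_h\ge N/2>d/4$. (If $N=2$, only the first row is used.) For any $\alpha\subset[d]$,
\begin{equation}\label{eq:lindsey}
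|\alpha|\cdot\#\{h:\alpha\subset\alpha_h\}\le N .
\end{equation}
Indeed, if there are $q$ such rows, their sum has squared norm $qN$ and its entries on $\alpha$ equal $q$. This is a special case of Lindsey's lemma.

Let $Q_h$ be the law of the following pair $(j,\theta)$. Choose an ordered pair $(i,j)$ of distinct elements of $\alpha_h$ uniformly. Put $\theta_i=1$ and $\theta_l=0$ for $l\notin\alpha_h$. Draw $\theta_j$ uniformly on $(0,\epsilon)$ and the remaining coordinates independently and uniformly on $(\epsilon,1)$. Let $\theta'$ be $\theta$ with its $j$-th coordinate set to zero, and $\theta''=\theta-\theta'$. By symmetry, $b_h=\EE_{Q_h}\theta_l\le1$ is the same for all $l\in\alpha_h$. Define
\[
\Psi_0=\gamma\sum_{h\le H}b_h\nu_{\bar\alpha_h}+\Big(1-\gamma\sum_{h\le H}b_h\Big)\nu_{[d]},
\]
a measure of mass at most $2$.

Given functions $\pi_1,\ldots,\pi_H$ with values in $[0,1]$, we draw the mark by choosing one of the following options, independently of $r$.
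\begin{itemize}
\item With probability $\Psi_0(S)/4$, draw $\vartheta$ from $\Psi_0/\Psi_0(S)$.
\item For each $h$ there are two options, each of probability $\gamma/4$. In both, draw $(j,\theta)$ from $Q_h$ and a Bernoulli variable $\xi$ with parameter $\pi_h(r)$, independently given $r$. In the first option, $\vartheta=\theta$ if $\xi=1$ and $\vartheta=\theta'$ if $\xi=0$. In the second, $\vartheta=0$ if $\xi=1$ and $\vartheta=\theta''$ if $\xi=0$.
\item With the remaining probability, $\vartheta=0$.
\end{itemize}
For $R\in\Rec_{1/4}$, the event $r/\vartheta\in R$ forces $r\le1/4$, and so
\begin{equation}\label{eq:law}
\PP(\mathbf Y\in R)=\Lambda_0(R)+\gamma\sum_{h\le H}\EE_{Q_h}\int_0^\infty\pi_h(r)\chi_R\,\ud r ,
\end{equation}
where $\chi_R=\one_R(r/\theta)-\one_R(r/\theta')-\one_R(r/\theta'')$. Here $\Lambda_0$ has the form \eqref{eq:polar}. Its angular measure $\Phi_0$ is the sum of $\Psi_0$, of $\gamma$ times the laws of $\theta'$ under $Q_1,\ldots,Q_H$, and of atoms at the basis vectors that come from $\theta''$.

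For $R=\{u_l\le s\}$ we have $\chi_R=0$. The probability \eqref{eq:law} then does not depend on the $\pi_h$, and it equals $s(\int\theta_l\,\ud\Psi_0+\gamma\sum_hb_h\one\{l\in\alpha_h\})=s$. So Step~1 applies.

Let $\pi(r)=1\wedge(r/a)^\rho$. The law $P_0$ of $\mathbf U$ is obtained with $\pi_g=\pi$ for all $g$. For $1\le h\le H$, the law $P_h$ is obtained with $\pi_h\equiv1$ and $\pi_g=\pi$ for $g\ne h$. Let $\Phi_h$ be $\Phi_0$ with the contributions of $\theta'$ and $\theta''$ under $Q_h$ replaced by $\gamma$ times the law of $\theta$, and let $\Lambda_h$ be associated with $\Phi_h$ by \eqref{eq:polar}.

\medskip\noindent\textbf{Step 3: the second order condition.}
Let $s\le1/4$ and let $R\in\Rec_s$ be as in \eqref{eq:rect}. By \eqref{eq:law}, for $0\le h\le H$,
\begin{equation}\label{eq:spur}
|P_h(R)-\Lambda_h(R)|\le\gamma\sum_{g\le H}\sum_{j\in\alpha_g}\frac1{m_g}\,\EE_{Q_g}\Big[\int_0^\infty\pi(r)|\chi_R|\,\ud r\ \Big|\ j\Big].
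\end{equation}
Since $\alpha\ne\emptyset$ and $\theta',\theta''$ have disjoint supports, $r/\theta'$ and $r/\theta''$ are not both in $R$. Thus $|\chi_R|\le1$. Also $\chi_R=0$ when $r/\theta_j>s$, and in particular when $r>\epsilon s$. Each integral in \eqref{eq:spur} is therefore at most $\epsilon s(\epsilon s/a)^\rho$. We now count the pairs $(g,j)$ that can contribute.

Suppose that $j\in\alpha$. Then $r/\theta'\notin R$, so $\chi_R\ne0$ requires $r/\theta\in R$ or $r/\theta''\in R$. Either condition implies $\alpha\subset\alpha_g$. By \eqref{eq:lindsey}, there are at most $N$ such pairs.

Suppose that $j\notin\alpha$. Then $r/\theta''\notin R$, and $r/\theta\in R$ implies $r/\theta'\in R$. So $\chi_R\ne0$ means that $r/\theta'\in R$, $j\in\beta$ and $r/\theta_j\le z_j$. For any other $l\in\beta\cap\alpha_g$ we have $\theta_l>\theta_j$, whence $z_l<r/\theta_l<r/\theta_j\le z_j$. Thus $j$ is the unique maximizer of $z$ on $\beta\cap\alpha_g$. This leaves at most one $j$ for each $g$, hence at most $N$ pairs.

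Since $1/m_g\le2/N$, \eqref{eq:spur} and \eqref{eq:calib} give
\[
|P_h(R)-\Lambda_h(R)|\le4\gamma\epsilon s(\epsilon s/a)^\rho\le s(\kappa s)^\rho .
\]
So $P_h$ has angular measure $\Phi_h$ and satisfies Assumption~\ref{as:second}.

\medskip\noindent\textbf{Step 4: the densities.}
We bound the contribution of each component of $\Phi_h$ to $\sum_\beta M_\beta$, using $(1-\epsilon)^d\ge1/2$. The measure $\Psi_0$ contributes at most $2/3$. For $m_g\ge3$, the component given by $\theta'$ under $Q_g$ has density at most $2\gamma/(m_g(m_g-1))$ on each of the $m_g$ faces $\alpha_g\setminus\{j\}$. For $m_g=2$ it is carried by basis vectors. These components contribute at most $2H\gamma\le1/8$ in all. For $h\ge1$, the component given by $\theta$ lies on the face $\alpha_h$. Different values of $j$ give disjoint supports, so its density is at most
\[
\frac{2\gamma}{m_h(m_h-1)\epsilon}\le\frac{64\gamma}{d^2\epsilon}=\frac M8 .
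\]
As $2/3+1/8+M/8<M$, all the laws constructed belong to $\mathcal P$. They have the same margins.

\medskip\noindent\textbf{Step 5: testing.}
Let $\M^h$ be the vector of masses of $\Phi_h$. Passing from $\Phi_0$ to $\Phi_h$ adds $\gamma$ to the mass of the face $\alpha_h$ and increases no other mass. Hence $\M^h(\alpha_h)-\M^g(\alpha_h)\ge\gamma$ for all $h\ge1$ and $g\ne h$. The $H+1$ vectors are thus $\gamma$-separated.

The constructions of $P_h$ and $P_0$ differ only in the law of $\xi$ in the two options attached to $h$. By the data processing inequality, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_h^{\otimes n}\,\|\,P_0^{\otimes n})\le2n\gamma\int_0^\infty\log\frac1{\pi(r)}\,\ud r=2n\gamma\rho a=\frac y5 .
\end{equation}
We conclude by the usual argument of Fano type \citep[Chapter~2]{Tsy09}. Suppose that an estimator $\M^*$ has error at most $t<\gamma/2$ with probability at least $1-\delta$ under each $P_h$. The events $\mathcal E_h=\{\|\M^*-\M^h\|_\infty\le t\}$ are disjoint, so $P_0^{\otimes n}(\mathcal E_h)\le\delta/H$ for some $h\ge1$. Data processing with the indicator of $\mathcal E_h$ gives
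\[
\mathrm{KL}(P_h^{\otimes n}\,\|\,P_0^{\otimes n})\ge(1-\delta)\log(H/\delta)-\log2\ge y/4 ,
\]
which contradicts \eqref{eq:KL}. Therefore
\[
\mathfrak R_n(\delta)\ge\gamma/2\ge(c_\rho/2)\sqrt{y/\lambda}\;\psi .
\]
In all cases $y/\lambda\ge1/(1+\log d)$. If $\psi\le d^{-\zeta}$, then $H\ge d^\zeta/3$, because $N-1\ge d/3$. As $\delta\le1/4$, this gives $y\ge\zeta\log d+\frac15\log(1/\delta)\ge\zeta\lambda/5$. Both lower bounds follow. \qed

\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}

Put $a=k/n$ and $b=a/\epsilon$. By Lemma~\ref{lem:ranks}, with probability tending to one under any sequence of laws, $U_i^j\le t/2$ implies $\widehat U_i^j<t$ and $\widehat U_i^j\le t$ implies $U_i^j\le2t$, for $t\in\{a,b\}$ and all $i,j$. We work on this event, with $n$ large. Let $P'$ be the law of $(U,1-U)$ with $U$ uniform. Its angular measure is carried by the two basis vectors, and $\Delta(1/4)=0$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

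\medskip\noindent\emph{Case 1: $k\le e_n^{-2}$.}
Let $\Psi$ have density $8/7$ on $\{\theta\in S:\theta_1\wedge\theta_2>1/2\}$, and take $P=(P'+P^\Psi)/2$. This law belongs to $\mathcal P$, and $\M(\{1\})=1/2$. An observation with $\widehat U_i^1\le a$ has $U_i^2\ge1-2a>2b$ if it comes from $P'$, and $U_i^2\le4a\le b/2$ if it comes from $P^\Psi$. So $k\hM_{k,\epsilon}(\{1\})$ counts the observations from $P'$ among those with the $k$ smallest $U_i^1$. The component of the mixture is independent of $U^1$, so this count is binomial with parameters $k$ and $1/2$. By the central limit theorem, the error is at least $k^{-1/2}/4\ge e_n/4$ with limiting probability above $1/2$.

\medskip\noindent\emph{Case 2: $k>e_n^{-2}$ and $\epsilon\ge e_n$.}
Take $P=P^\Psi$ with $\Psi=\nu_{\{1,2\}}$, so that $\M(\{1\})=0$. Every observation with $U_i^1\le a/2$ and $U_i^2>2b$ is counted in $\hM_{k,\epsilon}(\{1\})$. This event has probability $\frac23\int_0^1(a/2-2bs)_+\,\ud s=a\epsilon/24$. Since $k\epsilon\to\infty$, we get $\hM_{k,\epsilon}(\{1\})\ge\epsilon/48$ with probability tending to one.

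\medskip\noindent\emph{Case 3: $k>e_n^{-2}$ and $\epsilon<e_n$.}
Then $b\ge e_n^{-3}/n=e_n^{2/\rho}$, so $t=e_na/8$ satisfies $t\le e_n^2b/8\le b^{1+\rho}/8$. Modify $P'$ by exchanging, through translations of the second coordinate, the intervals $(1-t,1)$ and $(b/4,b/4+t)$. The margins stay uniform. For $s\le1/4$ we have $\Delta(s)\le2t\,\one\{s>b/4\}\le s(\kappa s)^\rho$. The new law thus belongs to $\mathcal P$, and $\M(\{1,2\})=0$. Every observation with $U_i^1<t$ is counted in $\hM_{k,\epsilon}(\{1,2\})$. Since $nt=e_nk/8\to\infty$, we get $\hM_{k,\epsilon}(\{1,2\})\ge e_n/16$ with probability tending to one. \qed

\subsection{Proof of Remark~\ref{rk:bias}}\label{app:bias}

The printed inequality is \eqref{eq:old} with $C\,\bias(k,\epsilon)$ replaced by four times the version of $\bias(k,\epsilon)$ restricted to $\beta=\bar\alpha$. Fix $d\ge3$ and a small $\epsilon$, and put $a=\epsilon/8$ and $b=1/8$. The measure $\Psi=2^{1-d}\sum_\beta\nu_\beta$ has mass less than $4$ and satisfies Assumption~\ref{as:dens} with $M=2$. Let
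\[
\varphi=-\tfrac2a\one_{(a/2,a)}+\tfrac2a\one_{(a,2a)}-\tfrac43\one_{(1/4,1)} .
\]
For $\beta\subset[d]$, consider the cell $(a/2,2a)^\beta\times(1/4,1)^{\bar\beta}$. By homogeneity, $P^\Psi$ dominates $c'a^{1-|\beta|}$ times Lebesgue measure on this cell, where $c'>0$ depends on $d$ only. Hence, for some $c>0$ depending on $d$ only,
\[
P(\ud u)=P^\Psi(\ud u)+c\,a\prod_j\varphi(u_j)\,\ud u
\]
is a probability measure. Its margins are uniform because $\int\varphi=0$. Its angular measure is $\Psi$ because $\varphi$ vanishes near $0$.

The function $s\mapsto\int_0^s\varphi$ takes its values in $[-1,1]$. For $k=an$, the restricted bias is therefore at most $c$. On the other hand, the perturbation gives mass $ca(1-2^d)$ to $D_{[d]}(a,b,b)=[0,b]^d\setminus(a,b]^d$. As $n\to\infty$, $\hM_{k,\epsilon}([d])$ converges almost surely to $P(D_{[d]}(a,b,b))/a$. The limit of the error is then at least $(2^d-1)c-Md^2\epsilon$, while the limit of the printed bound is at most $4c+CMd^2\epsilon$. The printed inequality thus fails for small $\epsilon$ and large $n$. \qed

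\end{document}
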